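# Batch decision making with limited feedback: Regret bounds for randomly timed retraining

Claude

*Autonomous unpublished manuscript*

## Abstract

Deployed decision systems are retrained occasionally and left unchanged in between. The standard algorithms for learning from limited feedback instead update after every case and toss a coin for each person. We ask how much is lost by working in batches.

We answer this for recidivism prediction (apple tasting), measuring expected regret against an oblivious adversary. For every class of release rules of Littlestone dimension $\lambda\ge1$, the minimax regret with $T$ cases, $B$ batches and a known label delay $D$ is
$$\min\{T,\ \sqrt{(D+1)\lambda T}+\lambda T/B\}$$
up to a factor $O(\log^2T)$. Our learner draws its retraining calendar in advance and hides it from the adversary. In each batch it applies one deterministic classifier, which may be chosen at random and need not belong to the class. The lower bound holds even with all labels, case-by-case coins and adaptive retraining. A public calendar forces regret $\Omega(\min\{T,T\sqrt{\lambda/B}\})$. For predictive policing with a finite policy class, we obtain the worst-case optimal dependence on $B$ when a batch may deploy a randomized policy. The algorithms are not computationally efficient in general.

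**Keywords:** Partial monitoring, batch learning, apple tasting, recidivism prediction, predictive policing

## 1. Introduction

A parole system learns only about the people it releases, and a patrol system learns only about the places it visits. Ensign et al. (2018) cast both tasks as partial monitoring and obtained regret of order $\sqrt T$ for each. They ended by asking whether the batch-trained systems used in practice should be replaced by online algorithms. They also observed that their recidivism algorithm, which releases individuals by lottery, might be untenable.

This paper studies the option between those two. The institution keeps deploying one fixed model at a time, and may replace it only a limited number of times. The natural approach is to retrain at regular intervals. We show that this needs a nearly linear number of retrainings to match online regret in the worst case. With randomly timed retraining, about $\sqrt T$ are enough.

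**The problems.** We consider batch versions of the two tasks, both with context.

**Definition 1 (Batched Recidivism Prediction)** *Decide $T$ parole cases using at most $B$ successive classifiers. Outcomes are observed only for those released, and only after a delay. Compete with the best rule in a given class.*

**Definition 2 (Batched Predictive Policing)** *Allocate $k$ officers to $d$ regions on each of $T$ days using at most $B$ successive patrol policies. Only caught crime is observed. Compete with the best policy in a given class.*

**Contributions.** All our bounds concern expected regret on a sequence fixed without knowledge of the learner's coins. The parameters $T$, $B$ and the delay $D$ are known.

Our main result (Theorem 18) determines the regret of batched recidivism prediction, within $O(\log^2T)$, for every class of Littlestone dimension $\lambda\ge 1$. It is
$$\Phi=\min\Big\{T,\ \sqrt{(D+1)\lambda T}+\frac{\lambda T}{B}\Big\}.\tag{1}$$
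The upper bound uses a hidden random calendar and one deterministic classifier per batch. These classifiers may lie outside the class, but they never reverse an ordering of two people on which all its rules agree. The lower bound holds for learners that see every label, randomize each decision and retrain when they please. Together, those three freedoms are therefore worth at most logarithmic factors.

Hiding the calendar is worth much more. If the adversary knows it, the regret is $\Omega(\min\{T,T\sqrt{\lambda/B}\})$ (Theorem 17).

For policing with $N$ policies and no delay, we obtain regret $O(k\sqrt{dT\ln N}+kT\ln N/B)$, provided each batch may deploy a fixed mixture of policies. The batch term is optimal for worst-case classes. The upper bound extends to all contextual semi-bandits with a finite policy class (Theorem 8).

Both algorithms rest on a cancellation. Freezing exponential weights for a block of rounds costs a sum of covariances between pairs of rounds. Reacting strongly to the outcome of one random round earns back the same sum. The main difficulty is to keep this cancellation exact when the deployed classifiers are deterministic.

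## 2. Related Work

Apple tasting was introduced by Helmbold et al. (2000). Raman et al. (2024) proved that its agnostic regret lies between $\sqrt{\lambda T/8}$ and $3\sqrt{\lambda T\log T}$, for a learner that updates and randomizes in every round. We recover their upper bound, up to a constant, with $O(\sqrt{\lambda T}\log^{3/2}T)$ deterministic classifiers. Chase and Mehalel (2024) give mistake bounds for fully deterministic learners, which may update in every round.

For experts with full information and $B$ switches, Altschuler and Talwar (2018) obtain the rate $\sqrt{T\log N}+T\log N/B$ up to logarithms. With bandit feedback and a budget on changes of arm, the rate is about $T/\sqrt B$ (Dekel et al., 2014). Cesa-Bianchi et al. (2026) characterize regret with switching costs for every feedback graph. This includes apple tasting without context, for which we claim no new rate. In our setting the profile determines which rules yield feedback, and the bound must be logarithmic in the number of rules.

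Esfandiari et al. (2021) study batched adversarial $K$-armed bandits, where the arm may vary within a batch. They find the rate $\sqrt{KT}+T/\sqrt B$, up to logarithms, for predetermined batch sizes. For adaptive sizes they prove a lower bound of order $T/B$. Theorem 8 attains the latter dependence on $B$. Qiao and Wu (2026) study adversarial batching, whereas here the learner picks the batches.

Several ingredients come from earlier work. The rule in Section 5 is a form of win-stay, lose-shift (Robbins, 1952). Börgers and Sarin (1997) related the expected motion of such rules to replicator dynamics, and Geulen et al. (2010) apply a similar step with small probability in every round. Arora et al. (2019) use observation periods proportional to an action's weight. Gan (2026) uses random switching times and dyadic windows for bandits with switching costs. Alternating copies of a learner to handle delay is due to Weinberger and Ordentlich (2002).

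## 3. Background

An *oblivious* adversary fixes contexts $x_1,\dots,x_T\in\mathcal X$ and their outcomes before play. In round $t$ the learner sees $x_t$ and acts. The feedback for that action arrives at the end of round $t+D$. Throughout, $T\ge2$, $1\le B\le T$ and $D\ge0$ are integers, and $c,C$ denote positive absolute constants.

**Regret.** In recidivism prediction, let $w_t\in[-1,1]$ be the loss of keeping person $t$ minus the loss of releasing them. With unit costs for both errors, $w_t=-1$ if the person would reoffend and $w_t=1$ otherwise. The decision is $a_t\in\{0,1\}$, where $1$ means release, and $w_t$ is revealed only if $a_t=1$. The regret against a class $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ is
$$R_T=\sup_{h\in\mathcal H}\sum_t w_th(x_t)-\mathbb E\sum_tw_ta_t\le T.$$
We call $w_ta_t$ the learner's *gain*. Our upper bounds allow all $w_t\in[-1,1]$, and our lower bounds use only $w_t=\pm1$.

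**Littlestone dimension.** Label each internal node of a complete binary tree with a profile, and its two outgoing edges with $0$ and $1$. The class $\mathcal H$ *shatters* the tree if every root-to-leaf path agrees with some $h\in\mathcal H$. The supremum of the depths of shattered trees is $\lambda=\operatorname{Ldim}(\mathcal H)$, and $\operatorname{Ldim}(\emptyset)=-1$.

Write $\mathcal V_{x,b}=\{h\in\mathcal V:h(x)=b\}$. If $\mathcal V$ is nonempty and has finite dimension, then at least one of $\mathcal V_{x,0},\mathcal V_{x,1}$ has strictly smaller dimension (Littlestone, 1988).

We also use Khintchine's inequality (Szarek, 1976). For independent fair signs $\sigma_i$ and reals $u_i$,
$$\mathbb E\Big(\sum_iu_i\sigma_i\Big)_+=\frac12\,\mathbb E\Big|\sum_iu_i\sigma_i\Big|\ge\Big(\frac18\sum_iu_i^2\Big)^{1/2}.\tag{2}$$

## 4. Modeling Batch Deployment

A *model* maps each context to a distribution over actions. It is *deterministic* if all these distributions are point masses.

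**Definition 3 (Batch learner)** *Before play, a $B$-batch learner draws a partition of the rounds into at most $B$ intervals, called its calendar. At the start of each interval it picks a model, using its coins and the data received so far. That model makes every decision in the interval.*

Determinism alone is a weak requirement, since a classifier could conceal a lottery by hashing profiles. We therefore ask for more. Write $x\preceq x'$ if every rule in $\mathcal H$ that releases $x$ also releases $x'$.

**Definition 4 (Faithful classifier)** *A classifier $g:\mathcal X\to\{0,1\}$ is faithful if $x\preceq x'$ implies $g(x)\le g(x')$, and if $g$ agrees with the rules of $\mathcal H$ wherever they are unanimous.*

**Learning in blocks.** Both algorithms share an outer loop. Divide time into blocks of $n\ge\max\{1,D\}$ rounds, with the last block possibly shorter. There are $N\ge2$ experts. Expert $e$ has a gain $G(e)$ in each block, which is determined by the adversary's sequence.

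Each block produces estimates $Z(e)$. The weights used in a block are
$$P(e)\propto\exp\Big(\eta\sum Z(e)\Big),$$
where the sum runs over the earlier blocks of the same parity. Their feedback has arrived because $n\ge D$. We write $\mathbb E_P$ for an average over experts and $\mathbb E$ for an expectation over the learner's coins.

**Lemma 5** *Suppose that in every block, conditionally on the past and with $n'$ denoting the length of the block:*

1. *$\mathbb E_PZ=0$ and $\eta Z(e)\le1$ always, and $\mathbb EZ(e)=G(e)-\mathbb E_PG$;*
2. *the learner's expected gain is at least $\mathbb E_PG+\eta\,\mathbb E\,\mathbb E_PZ^2-\delta n'$.*

*Then the regret against each expert is at most $2\ln N/\eta+\delta T$.*

**Proof** For $z\le1$ we have $e^z\le1+z+z^2$. Hence $\ln\mathbb E_Pe^{\eta Z}\le\eta^2\mathbb E_PZ^2$. Telescoping the total weight over the blocks of one parity gives
$$\sum\big(Z(e)-\eta\,\mathbb E_PZ^2\big)\le\frac{\ln N}{\eta}.$$
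By the hypotheses, the expected regret in a block is at most $\mathbb E[Z(e)-\eta\,\mathbb E_PZ^2]+\delta n'$. Sum over both parities. ■

We will take $\eta$ to be roughly $1/n$. The term $\eta\,\mathbb E_PZ^2$ can then be roughly $n$, so a learner that only follows $P$ would get a useless bound. The learner has to *outperform* its own weights by this amount.

## 5. An Algorithm for Predictive Policing

We start with policing, where randomized models make the cancellation easy to see.

In a *contextual semi-bandit* there are $M$ items with losses $\ell_t(i)\in[0,1]$. An action is a set of at most $k$ items. The learner observes the losses of the chosen items and pays their sum. The experts are $N$ policies $\pi$ that map contexts to actions. Put $L_t(\pi)=\sum_{i\in\pi(x_t)}\ell_t(i)$, and let gains be negated losses.

Policing has this form with $M=kd$. If $o_i$ crimes occur in region $i$, the item "officer number $b$ in region $i$" has loss $\mathbf 1[o_i<b]$. An allocation $\mathbf a$ selects the items with $b\le a_i$, whose losses are determined by the feedback $\min(a_i,o_i)$. Its total loss is the number of idle officers. This is the proxy loss of Ensign et al. (2018). It differs from uncaught crime by $k-\sum_io_i$, so the two losses have the same regret.

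**The algorithm.** To *deploy* a distribution over policies means to draw $\pi_t$ from it independently each day and play $\pi_t(x_t)$. Number the rounds of a block from $1$, and toss a fair coin to choose one of two modes.

* **Measure.** Deploy $P$ for the whole block.
* **Follow.** Draw $\tau$ uniformly from $\{1,\dots,n\}$, and deploy $P$ through round $\tau+D$. In any remaining rounds deploy
$$P'=\Big(1-\frac{L_\tau(\pi_\tau)}k\Big)\mathbf 1_{\pi_\tau}+\frac{L_\tau(\pi_\tau)}k\,P,$$
where $\mathbf 1_{\pi_\tau}$ is the point mass at $\pi_\tau$.

Each block uses at most two batches, and their boundaries can be drawn in advance. Let $\Gamma_{st}=\operatorname{Cov}_P(L_s,L_t)$, so that $|\Gamma_{st}|\le k^2/4$. Sums over $s$ and $t$ range over the current block.

**Lemma 6** *The expected gain in the block is $\mathbb E_PG+\frac1{2nk}\sum_{t>s+D}\Gamma_{st}$.*

**Proof** In follow mode with $\tau=s$, averaging over $\pi_s$ gives
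$$\mathbb EP'(\pi)=P(\pi)\Big(1-\frac{L_s(\pi)-\mathbb E_PL_s}{k}\Big).$$
The expected loss in a round $t>s+D$ is therefore $\mathbb E_PL_t-\Gamma_{st}/k$. Follow mode with $\tau=s$ has probability $1/(2n)$. Whenever $P$ is deployed, the expected loss is $\mathbb E_PL_t$. ■

**An Illustration.** Take one officer, two regions, uniform weights, $D=0$ and even $n$. If crime stays in one region throughout the block, follow mode saves $(n-1)/8$ in expectation. If crime alternates daily between the regions, follow mode loses only $1/8$. The rule profits from persistent trends, which are what make frozen weights costly.

For estimation we use the usual importance weights (Auer et al., 2002; Kale et al., 2010). Let $q_t(i)=P\{\pi:i\in\pi(x_t)\}$ and
$$\widehat L_t(\pi)=\sum_{i\in\pi(x_t)\cap\pi_t(x_t)}\frac{\ell_t(i)}{q_t(i)},\qquad Y_t(\pi)=L_t(\pi_t)-\widehat L_t(\pi).$$
Set $Z=2\sum_tY_t$ in measure mode and $Z=0$ in follow mode.

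**Lemma 7** *With $\eta=1/(8nk)$, the hypotheses of Lemma 5 hold with $\delta=(2M+kD)/(8n)$.*

**Proof** Condition first on measure mode. Then $\widehat L_t(\pi)$ is unbiased for $L_t(\pi)$, and $\mathbb E_P\widehat L_t=L_t(\pi_t)$. Also $Y_t\le k$. Since this mode has probability $1/2$, the first hypothesis follows.

In measure mode, Cauchy–Schwarz gives
$$\mathbb E\,\mathbb E_PY_t^2\le\mathbb E\,\mathbb E_P\widehat L_t^2\le k\,\mathbb E_P\sum_{i\in\pi(x_t)}\frac1{q_t(i)}\le kM.$$
For $s\ne t$, independence of the daily draws gives $\mathbb E\,\mathbb E_P[Y_sY_t]=\Gamma_{st}$. Averaging over the mode,
$$\mathbb E\,\mathbb E_PZ^2\le2n'kM+4\sum_{s<t}\Gamma_{st}\le n'(2kM+k^2D)+4\sum_{t>s+D}\Gamma_{st}.$$
Multiply by $\eta$ and compare with Lemma 6. ■

The regret is thus at most $16nk\ln N+(2M+kD)T/(8n)$. When $B\ge4$ and $D\ln N\le T$, take
$$n=\Big\lceil\max\Big\{\frac{4T}B,\ \sqrt{\frac{(M+kD)T}{k\ln N}}\Big\}\Big\rceil.$$
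Then $n\ge D$, and the number of batches is at most $2\lceil T/n\rceil\le B$. In the remaining cases the trivial bound $kT$ suffices. This proves the following.

**Theorem 8** *For contextual semi-bandits with $N\ge2$ policies and an oblivious adversary, there is a $B$-batch learner using randomized models whose expected regret is at most*
$$C\Big(\sqrt{k(M+kD)T\ln N}+\frac{kT\ln N}B\Big).$$
*For predictive policing with $D=0$, this is $O(k\sqrt{dT\ln N}+kT\ln N/B)$.*

## 6. An Algorithm for Recidivism Prediction

Recidivism prediction is the case $k=1$, $M=2$ of Theorem 8, with proxy loss $1/2$ for keeping and $(1-w_t)/2$ for releasing. The resulting learner, however, holds a lottery for each person.

Drawing one rule for a whole batch does not fix this. Suppose one profile recurs throughout a block, with the same outcome, and is released by experts of small total weight $p$. It is observed $n$ times with probability $p$ and otherwise never. The term $\eta\,\mathbb E\,\mathbb E_PZ^2$ is then of order $n$, while follow mode earns only about $pn$.

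We instead release such profiles during a short pilot period, of length roughly $pn$. In a follow-up period of similar length, we amplify the reaction to one observed case by roughly $1/p$. The two scalings match.

### 6.1. Pilots and follow-ups

Let each expert $e$ supply a faithful rule $h_e$ at the start of each block. The rule may depend on earlier profiles, but not on the learner's coins. Define the score and covariance
$$p(x)=\mathbb E_P\,h_e(x),\qquad K(x,x')=\operatorname{Cov}_P\big(h_e(x),h_e(x')\big),$$
and abbreviate $p_t=p(x_t)$ and $K_{st}=K(x_s,x_t)$.

Fix an integer $J\ge1$ with $2^J\ge n(J+1)$. For each *level* $0\le j\le J$, put
$$m_j=\min\{n,2^{J-j}\},\qquad \rho_j=\frac{2^{-j}}{12\,m_j},\qquad \alpha_j=m_j2^{j-J}\le1.$$
The following random choices are made afresh for each block.

**The calendar.** Choose at most one pair $(j,\tau)$, with $0\le j\le J$ and $\tau\in\{1-n,\dots,2n\}$, giving each pair probability $\rho_j$. This is possible because
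$$3n\sum_j\rho_j=\frac14\sum_j\max\{2^{-j},n2^{-J}\}\le\frac34.$$
If a pair is chosen, draw $\zeta$ uniformly from $\{0,\dots,m_j-1\}$. The rounds of the block in $(\tau-m_j,\tau]$ form the *pilot*. Those in $(\tau,\tau+\zeta]$ form the *follow-up*. All other rounds are *regular*.

**The cut-offs.** Independently draw $U$ uniformly from $(0,1)$ and $\xi$ uniformly from $(1/2,1)$. Set
$$\theta_0=1,\qquad\theta_i=\xi2^{-i-1}\ \ (1\le i\le J),\qquad\theta_{J+1}=0.$$
The *bands* $A_i=\{x:\theta_{i+1}<p(x)\le\theta_i\}$, for $0\le i\le J$, partition the profiles of positive score.

**The classifiers.**

* In the pilot, release $x$ if and only if $p(x)>\theta_{j+1}$.
* In the follow-up, release $x$ if $p(x)>\theta_j$, and keep $x$ if $p(x)\le\theta_{j+1}$. For $x\in A_j$, release if and only if $2^j\tilde p(x)>U$.
* In regular rounds, release $x$ if and only if $r(p(x))>U$. The function $r$ is constructed in Lemma 9.

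The adjusted score in follow-up round $t$ is
$$\tilde p(x)=p(x)+\alpha_jw_\tau K(x_\tau,x)\tag{3}$$
if $\tau$ lies in the block, $x_\tau\in A_j$, and $t>\tau+D$. Otherwise $\tilde p=p$. When (3) applies, person $\tau$ was released in the pilot and $w_\tau$ has arrived.

We can rewrite (3) as
$$\tilde p(x)=\mathbb E_P\big[\big(1+\alpha_jw_\tau(h_e(x_\tau)-p_\tau)\big)h_e(x)\big].$$
The multipliers lie in $[0,2]$ and average to $1$. So $\tilde p$ is also a weighted vote of the experts, and $0\le\tilde p\le\min\{1,2p\}$. In particular,
$$0\le2^j\tilde p(x)\le1\qquad\text{for }x\in A_j.\tag{4}$$

**The estimates.** Set $Z=0$ if no pair is chosen. Otherwise set
$$Z(e)=12\cdot2^j\sum_{t\in\text{pilot}:\ x_t\in A_j}w_t\big(h_e(x_t)-p_t\big).$$
Every person in this sum is released, so $Z$ is observable.

### 6.2. Proving the cancellation

The regular rounds must offset the extra releases in the other periods, without reversing the order of the scores. Define the *reference process* by making two changes to the algorithm: always use $\tilde p=p$, and treat a pilot of level $J$ as regular. Level $J$ has no follow-up, since $m_J=1$.

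**Lemma 9** *There is a nondecreasing $r:[0,1]\to[0,1]$, depending only on $n$ and $J$ and satisfying $r(0)=0$ and $r(1)=1$, for which the reference process releases each person $t$ with probability exactly $p_t$.*

**Proof** Fix a round $t$. Exactly $m_j$ values of $\tau$ put it in a pilot of level $j$. Given $\zeta$, exactly $\zeta$ values put it in the follow-up. All these values lie in the allowed range. The two events therefore have probabilities
$$\beta_j=\rho_jm_j=\frac{2^{-j}}{12},\qquad\gamma_j=\rho_j\frac{m_j-1}2\le\frac{2^{-j}}{24},$$
which do not depend on $t$.

For $z\in[0,1]$, let $F_i(z)=\Pr(\theta_i<z)$. In the reference process, a person of score $z$ arrives in a pilot or follow-up and is released with probability
$$\omega(z)=\sum_{j<J}\Big[\beta_jF_{j+1}(z)+\gamma_j\Big(F_j(z)+2^jz\big(F_{j+1}(z)-F_j(z)\big)\Big)\Big].$$
We have $\omega(0)=0$. Also $\omega(1)=\sum_{j<J}(\beta_j+\gamma_j)$, which is the probability that the round is not regular.

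The function $F_0$ is zero. For $1\le i\le J$, the function $F_i$ is continuous, with slope $2^{i+2}$ on $(2^{-i-2},2^{-i-1})$ and slope zero elsewhere. These intervals are disjoint. Except at finitely many points,
$$
\begin{aligned}
\omega'(z)&=\sum_{j<J}\beta_jF'_{j+1}+\sum_{j<J}\gamma_j(1-2^jz)F'_j+\sum_{j<J}\gamma_j2^jzF'_{j+1}+\sum_{j<J}\gamma_j2^j(F_{j+1}-F_j)\\
&\le\frac8{12}+\frac2{12}+\frac1{12}+\frac1{24}<1.
\end{aligned}
$$
Here each of the first three sums has at most one nonzero term. In the third, $2^jz\le1/4$ wherever $F'_{j+1}\ne0$. In the fourth, the differences are nonnegative and telescope.

It follows that $\omega(1)<1$ and that
$$r(z)=\frac{z-\omega(z)}{1-\omega(1)}$$
increases from $0$ to $1$. The total release probability is $\omega(z)+(1-\omega(1))r(z)=z$. ■

Every deployed classifier is now a nondecreasing function of the two weighted votes $p$ and $\tilde p$. It keeps when both are $0$ and releases when both are $1$. Since the experts' rules are faithful, so is the classifier.

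A block uses at most five batches: two regular periods, the pilot, and the parts of the follow-up before and after $w_\tau$ arrives. Their boundaries depend only on $(j,\tau,\zeta)$, so the calendar can be drawn before play.

The learner's gain and the second moment of $Z$ are both governed by the symmetric array
$$\kappa_{st}=w_sw_tK_{st}\sum_{j=0}^J2^j\Pr(x_s,x_t\in A_j)\Big(1-\frac{|s-t|}{m_j}\Big)_+,$$
where the probability is over $\xi$. If $x_s,x_t\in A_j$, then $2^j|K_{st}|\le2^j\sqrt{p_sp_t}\le1$. The bands are disjoint, so $|\kappa_{st}|\le1$.

**Lemma 10** *The expected gain in a block of length $n'$ is at least*
$$\mathbb E_PG+\frac{2^{-J}}{12}\sum_{t>s+D}\kappa_{st}-\frac{2^{-J}}{12}\,n'.$$

**Proof** By Lemma 9, the reference process gains $\sum_tw_tp_t=\mathbb E_PG$ in expectation. Restoring the pilots of level $J$ affects each round with probability at most $2^{-J}/12$, and changes its gain by at most $1$.

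Now restore the adjusted score. It can affect round $t$ only if some pair $(j,s)$ is chosen with $s$ in the block and
$$t>s+D,\qquad x_s,x_t\in A_j,\qquad\zeta\ge t-s.$$
For given $j$ and $t>s+D$, this has probability
$$\rho_j\Pr(x_s,x_t\in A_j)\Big(1-\frac{t-s}{m_j}\Big)_+.$$
Neither this event nor $\tilde p$ depends on $U$. By (3) and (4), on this event the expected gain of round $t$ changes by exactly $2^j\alpha_jw_sw_tK_{st}$. Sum over $j,s,t$ and use $\rho_j\alpha_j=2^{-J}/12$. ■

**Lemma 11** *The estimates satisfy $\mathbb E_PZ=0$, $|Z(e)|\le12\cdot2^J$, $\mathbb EZ(e)=G(e)-\mathbb E_PG$, and*
$$\mathbb E\,\mathbb E_PZ^2=12\sum_{s,t}\kappa_{st}.$$

**Proof** The first claim follows from the definition of $p_t$. The second follows from $2^jm_j\le2^J$.

For the third, condition on $\xi$. If $p_t>0$, then $x_t$ lies in exactly one band $A_j$. Round $t$ lies in a pilot of that level with probability $2^{-j}/12$, which cancels the factor in $Z$. If $p_t=0$, then $h_e(x_t)=0$ for every $e$ because $P$ has full support. Such a round contributes to neither side.

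Finally, rounds $s$ and $t$ both lie in a pilot of level $j$ with probability $\rho_j(m_j-|s-t|)_+$. Expand the square, and use
$$(12\cdot2^j)^2\rho_j(m_j-|s-t|)_+=12\cdot2^j\Big(1-\frac{|s-t|}{m_j}\Big)_+.$$
This gives the stated identity. ■

Set $\eta=2^{-J}/288$, so that $\eta Z\le1$. At most $(2D+1)n'$ ordered pairs have $|s-t|\le D$. Lemma 11 therefore gives
$$\eta\,\mathbb E\,\mathbb E_PZ^2\le\frac{2^{-J}}{12}\sum_{t>s+D}\kappa_{st}+\frac{2^{-J}}{24}(2D+1)n'.$$
The sum is exactly the one earned in Lemma 10. Thus Lemma 5 applies with $\delta=(D+1)2^{-J}/8$, and the regret against each expert is at most
$$576\cdot2^J\ln N+\frac{(D+1)T}{8\cdot2^J}.\tag{5}$$

Suppose $B\ge10$ and $D\le T$, and take
$$n=\max\{D,\lceil10T/B\rceil\}\le T.\tag{6}$$
There are then at most $5\lceil T/n\rceil\le B$ batches. Let $J$ be the least positive integer satisfying both $2^J\ge n(J+1)$ and $2^J\ge\sqrt{(D+1)T/\ln N}$. Then
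$$2^J\le C\Big(n\ln T+\sqrt{(D+1)T/\ln N}\Big).$$
Substitute this into (5). If instead $B<10$ or $D>T$, deploy any fixed rule and use $R_T\le T$. We obtain the following.

**Theorem 12** *For every class of $N\ge2$ release rules, there is a $B$-batch learner using only faithful deterministic classifiers such that, against every oblivious adversary,*
$$R_T\le C\Big(\sqrt{(D+1)T\ln N}+\Big(\frac TB+D\Big)\ln N\,\ln T\Big).$$

### 6.3. Infinite classes

The proof allowed the experts to change rules between blocks. We can therefore use a block version of the experts of Ben-David et al. (2009).

**Lemma 13** *Suppose $1\le\lambda<\infty$. There is a family of at most $(T+1)^\lambda$ experts, each supplying one faithful rule per block as a function of earlier profiles, with the following property. For every sequence and every $h\in\mathcal H$, some expert agrees with $h$ on all cases outside at most $\lambda$ blocks.*

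**Proof** For nonempty $\mathcal V\subseteq\mathcal H$, let $g_{\mathcal V}(x)=1$ if and only if $\operatorname{Ldim}(\mathcal V_{x,1})>\operatorname{Ldim}(\mathcal V_{x,0})$. This rule follows unanimous decisions. If $x\preceq x'$, then $\mathcal V_{x,1}\subseteq\mathcal V_{x',1}$ and $\mathcal V_{x,0}\supseteq\mathcal V_{x',0}$. Hence $g_{\mathcal V}$ is faithful.

There is one expert for each set $I$ of at most $\lambda$ rounds. It starts with $\mathcal V=\mathcal H$ and supplies $g_{\mathcal V}$ in each block. After a block that meets $I$, it takes the first round $t\in I$ of that block. It then replaces $\mathcal V$ by $\{h'\in\mathcal V:h'(x_t)\ne g_{\mathcal V}(x_t)\}$, unless this set is empty.

Given $h$, build $I$ block by block, adding the first round of disagreement with $h$ whenever there is one. Each update retains $h$. It also lowers the dimension of $\mathcal V$, because it keeps a side of minimum dimension. So there are at most $\lambda$ updates. ■

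With $n$ as in (6), the exceptional blocks cost at most $\lambda n$. Apply the bound of Theorem 12 to these experts, with $\ln N\le\lambda\ln(T+1)$.

**Theorem 14** *For every class with $1\le\lambda<\infty$, there is a $B$-batch learner using only faithful deterministic classifiers such that, against every oblivious adversary,*
$$R_T\le C\Big(\sqrt{(D+1)\lambda T\ln T}+\lambda\Big(\frac TB+D\Big)\ln^2T\Big).$$

## 7. The Limits of Batch Deployment

We prove the lower bounds for a more powerful kind of learner. An *informed learner* receives every $w_t$ after delay $D$, whether or not it released the person. It holds a function $g:\mathcal X\to[0,1]$ of release probabilities. It may replace $g$ at most $B-1$ times, at moments chosen adaptively. Every $B$-batch learner can be simulated by an informed learner.

The construction combines the tree argument of Ben-David et al. (2009) with runs of repeated outcomes, as in lower bounds for limited switching (Geulen et al., 2010; Altschuler and Talwar, 2018).

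Let $\mu=\min\{\lambda,T\}$ and $T'=\lfloor T/\mu\rfloor$, so that $\mu T'\ge T/2$. Fix a shattered tree of depth $\mu$. The adversary plays $\mu$ *phases*, starting at the root. During a phase it repeats the profile at the current node. It then follows edge $1$ if the sum of the $w_t$ in that phase is positive, and edge $0$ otherwise. Some rule in $\mathcal H$ consequently gains the positive part of every phase sum.

Any leftover rounds receive independent fair signs. They contribute zero in expectation both to the learner and to this rule. The random sequence does not depend on the learner's actions, so a bound on its average regret also holds for some fixed sequence.

**Lemma 15** *If $u,v$ are positive integers with $uv\le T'$, then every informed learner has worst-case regret at least*
$$\mu u\sqrt{v/8}-Bu\cdot\mathbf 1[u>D+1].$$

**Proof** Let each phase consist of $v$ runs of $u$ rounds. Throughout each run, $w_t$ equals one independent fair sign. By (2), the rule above gains at least $\mu u\sqrt{v/8}$ in expectation.

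The function in force in the first round of a run is independent of that run's sign. Keeping it throughout the run would give expected gain zero. Replacing it within the run adds at most $u$ to the gain, and this happens in at most $B$ runs. If $u\le D+1$, all decisions in a run precede the arrival of its first label, so the expected gain is exactly zero. ■

**Theorem 16** *For every class with $\lambda\ge1$ and every informed learner, some oblivious sequence gives $R_T\ge c\,\Phi$, with $\Phi$ as in (1).*

**Proof** First take $u=\min\{D+1,T'\}$ and $v=\lfloor T'/u\rfloor\ge T'/(2u)$. Lemma 15 gives regret at least
$$\frac\mu4\sqrt{uT'}\ge c\min\{T,\sqrt{(D+1)\lambda T}\}.$$

Next let $b=\lceil B/\mu\rceil$. If $32b^2\le T'$, take $v=32b^2$ and $u=\lfloor T'/v\rfloor$. The regret is at least
$$u(2\mu b-B)\ge u\mu b\ge\frac{\mu T'}{64b}.$$
If $32b^2>T'$, take $u=1$ and $v=T'$, which gives $\mu\sqrt{T'/8}\ge\mu T'/(16b)$. In both cases the regret is at least
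$$\frac T{128b}\ge c\min\{T,\lambda T/B\}.$$
The larger of the two lower bounds is at least a constant times $\Phi$. ■

### 7.1. Public versus hidden calendars

The same construction becomes stronger when the runs can be aligned with the batches.

**Theorem 17** *Let $\lambda\ge1$, and suppose the adversary knows the calendar before choosing the sequence. Then every $B$-batch learner, even with all labels and randomized models, has worst-case regret at least $\frac T8\min\{1,\sqrt{\lambda/B}\}$.*

**Proof** Give every phase $T'$ rounds, and cut the phases at the batch boundaries. If phase $i$ has $b_i$ pieces, then $\sum_ib_i\le B+\mu$. Give each piece an independent fair sign. The model used on a piece is independent of its sign, so the learner's expected gain is zero.

The squared lengths of the pieces in phase $i$ sum to at least $T'^2/b_i$. By (2) and convexity, the regret is at least
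$$\sum_{i=1}^\mu\frac{T'}{\sqrt{8b_i}}\ge\mu T'\sqrt{\frac{\mu}{8(B+\mu)}}\ge\frac T8\min\{1,\sqrt{\mu/B}\}.$$
If $\mu\ne\lambda$, then $\mu=T\ge B$ and the minimum is $1$. ■

### 7.2. The minimax rate

If $\Phi<T$, then $D\lambda<T$, and hence $D\lambda\le\sqrt{D\lambda T}$. The bound of Theorem 14 is then at most $C\,\Phi\ln^2T$. If $\Phi=T$, any fixed rule has regret at most $\Phi$. Together with Theorem 16, this gives our main result.

**Theorem 18** *Let $\mathcal H$ have Littlestone dimension $1\le\lambda\le\infty$, and let $T\ge2$, $1\le B\le T$ and $D\ge0$ be known. Let $R^*$ be the minimax expected regret of recidivism prediction against oblivious adversaries, over $B$-batch learners with hidden calendars and faithful deterministic classifiers. Then*
$$c\,\Phi\le R^*\le C\,\Phi\ln^2T,\qquad\Phi=\min\Big\{T,\ \sqrt{(D+1)\lambda T}+\frac{\lambda T}B\Big\}.$$
*The same two bounds hold for the minimax regret of informed learners.*

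For the class of all $N=2^\lambda$ rules on $\lambda$ profiles, Theorems 8 and 16 match up to constants. Thus no logarithm is lost on this class when randomized models are allowed.

This class also shows that the batch term for policing is optimal when $d\ge2$. Put $k$ crimes in region 1 when $w_t=1$, and $k$ crimes in region 2 when $w_t=-1$. Let a rule send all officers to region 1 for "release" and to region 2 for "keep". A learner sending a fraction $a$ of its officers to region 1 catches at most $k(w_ta+(1-w_t)/2)$ crimes, with equality for these policies. Theorem 16 then gives regret at least $ck\min\{T,T\ln N/B\}$.

**Policy Implications.** Within a batch, our recidivism learner treats identical profiles identically. It never releases one person while keeping another whom all the rules regard as at least as safe. If the class consists of finitely many cut-offs on a risk score, every faithful classifier is itself one of those cut-offs. The system then operates as a conventional score-based tool.

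Chance still enters through the calendar and the shared cut-offs. Similar people heard in different batches may be treated differently, and a batch may contain a single case. Theorem 17 shows that unpredictable timing cannot be given up at the same regret. These results also take the recorded outcomes as given, and do not correct bias in rearrest data.

## 8. Discussion

In the model studied here, limited feedback does not force batch systems to be replaced by fully online ones. Without delay, about $\sqrt{\lambda T}$ deployments are necessary and sufficient, up to logarithms, to match online regret in recidivism prediction. A public calendar requires nearly one deployment per case.

The main assumption is that the sequence of cases does not react to the deployed model. Some restriction of this kind is needed, since an adversary that watches a deterministic classifier can exploit it until it is replaced. It would be useful to know what survives when the population reacts slowly.

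Three technical questions remain. We do not know whether the factor $\ln T$ in Theorem 12 is a real cost of deterministic classifiers. Our guarantees hold in expectation, and bounds with high probability would require controlling the randomness shared across a batch. Finally, the algorithms keep a weight for every expert. An implementation that only calls an ordinary batch training procedure would bring them much closer to deployed systems.

## References

Jason Altschuler and Kunal Talwar. Online learning over a finite action set with limited switching. In *COLT*, 2018.

Raman Arora, Teodor V. Marinov, and Mehryar Mohri. Bandits with feedback graphs and switching costs. In *NeurIPS*, 2019.

Peter Auer, Nicolò Cesa-Bianchi, Yoav Freund, and Robert E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1):48–77, 2002.

Shai Ben-David, Dávid Pál, and Shai Shalev-Shwartz. Agnostic online learning. In *COLT*, 2009.

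Tilman Börgers and Rajiv Sarin. Learning through reinforcement and replicator dynamics. *Journal of Economic Theory*, 77(1):1–14, 1997.

Nicolò Cesa-Bianchi, Tommaso Cesari, Roberto Colomboni, Emmanuel Esposito, Federico Fusco, and Tomer Koren. The price of partial information with switching costs: A complete characterization for feedback graphs. arXiv:2606.03851, 2026.

Zachary Chase and Idan Mehalel. Deterministic apple tasting. arXiv:2410.10404, 2024.

Ofer Dekel, Jian Ding, Tomer Koren, and Yuval Peres. Bandits with switching costs: $T^{2/3}$ regret. In *STOC*, 2014.

Danielle Ensign, Sorelle A. Friedler, Scott Neville, Carlos Scheidegger, and Suresh Venkatasubramanian. Decision making with limited feedback: Error bounds for predictive policing and recidivism prediction. In *ALT*, 2018.

Hossein Esfandiari, Amin Karbasi, Abbas Mehrabian, and Vahab Mirrokni. Regret bounds for batched bandits. In *AAAI*, 2021.

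Chenyu Gan. Optimal bandits with switching costs: $(T/\log(T))^{2/3}$ regret. arXiv:2611.29438, 2026.

Sascha Geulen, Berthold Vöcking, and Melanie Winkler. Regret minimization for online buffering problems using the weighted majority algorithm. In *COLT*, 2010.

David P. Helmbold, Nicholas Littlestone, and Philip M. Long. Apple tasting. *Information and Computation*, 161(2):85–139, 2000.

Satyen Kale, Lev Reyzin, and Robert E. Schapire. Non-stochastic bandit slate problems. In *NIPS*, 2010.

Nick Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2:285–318, 1988.

Mingda Qiao and Kerui Wu. Adversarially batched online learning. arXiv:2611.17500, 2026.

Vinod Raman, Unique Subedi, Ananth Raman, and Ambuj Tewari. Apple tasting: Combinatorial dimensions and minimax rates. In *COLT*, 2024.

Herbert Robbins. Some aspects of the sequential design of experiments. *Bulletin of the American Mathematical Society*, 58(5):527–535, 1952.

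Stanisław J. Szarek. On the best constants in the Khinchin inequality. *Studia Mathematica*, 58(2):197–208, 1976.

Marcelo J. Weinberger and Erik Ordentlich. On delayed prediction of individual sequences. *IEEE Transactions on Information Theory*, 48(7):1959–1976, 2002.
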